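# Precise Mechanical Control beyond the Poisson Threshold: the Role of Stable Free Motions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a mechanism be held precisely on a target, without feedback, when its control noise is worse than Poisson? We study frictionless, fully actuated, analytic mechanisms with compact configuration space, whose noise variance grows as the $2\alpha$-th power of the command. The answer depends on the free motions (geodesics) contained in the target set. If one of them is closed and stable, the error can be made arbitrarily small for every $\alpha<3/4$. This value is sharp, being the exact threshold for pointing a ball. If there is no free motion, then for every $\alpha>1/2$ the accumulated error exceeds a positive constant, unless the target is met with no command. If the target set has measure zero and finitely many free motions, all closed and linearly unstable, the peak error is likewise bounded below among commands whose impulse is bounded below. These two lower bounds assume that the noise excites every degree of freedom. This holds for generic actuators with independent noise, and for all actuators if there is any cross-talk between channels.

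## 1. Introduction

The noise in a motor command increases with the size of the command. Harris and Wolpert [1] proposed that movements are planned so as to minimise the resulting variance. It is then natural to ask when the minimum is zero.

Suppose the noise variance is proportional to the $2\alpha$-th power of the mean command. For sub-Poisson noise ($\alpha<1/2$), brief strong pulses deliver a given impulse with vanishing variance. This was used for linear models in [2, 3]. Lu, Feng, Amari and Waxman [4] extended it to nonlinear systems, obtaining an error $O(M^{2\alpha-1})$ with commands bounded by $M$. They also stated, without a general proof, that precise control is impossible when $\alpha\ge1/2$.

That converse is delicate. A nonlinear mechanism can be stiffened and refocused without feedback, and a redundant one can move rapidly while its output stays fixed. Later studies of nonlinear motor planning rely on statistical linearisation [5], which does not give bounds over commands of unlimited size. Rigorous limits under multiplicative noise are known for scalar linear feedback systems [6]. Entropy arguments limit open-loop control [7] and cooling [8], but do not by themselves bound a position error when the velocity is unconstrained.

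In the present work we show that the converse depends on the geometry of the task. It is true for $\alpha>1/2$ when the target set contains no free motion and the noise is non-degenerate. This covers generic tasks in any dimension. It is false when the target set contains a stable free motion, and this happens even for the arm and noise model of [4]. For targets of measure zero with finitely many free motions, each closed and either stable or linearly unstable, we obtain a necessary and sufficient condition throughout $1/2<\alpha<3/4$. That condition concerns the peak error and commands of non-vanishing impulse.

The positive result is a form of the familiar idea of spin stabilisation. Most of the work goes into excluding every other strategy, which we do with a heating inequality that is uniform over all commands.

## 2. Model and Mathematical Formulation

Let $Q$ be a compact connected $n$-dimensional configuration space, with the Riemannian metric given by the kinetic energy. There are $n$ actuators, producing accelerations $b_1(q),\dots,b_n(q)$ which form a basis of each tangent space. These data are real analytic. We write the velocity as $b(q)p=\sum_ip_ib_i(q)$. The state $x=(q,p)$ starts from $(q_0,0)$ and obeys

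$$dq=b(q)p\,dt,\qquad dp=[G(q,p)+F(q)]\,dt+dY_t,\qquad dY_t=\lambda(t)\,dt+\sigma(\lambda(t))\,dW_t. \tag{1}$$

Here $G$ is the inertial term, quadratic in $p$, and $F$ is any smooth force, such as gravity. The *command* $\lambda$ is any bounded measurable deterministic function with values in $\mathbb R^n$, and $W$ is a standard Wiener process.

The geodesic field $X=(bp,G)$ preserves the speed $r=|b(q)p|$ and the Liouville volume $dq\,dp$. Here $dq$ gives unit volume to the frame $b$. A *free motion* is an orbit of $X$ with $r=1$.

The matrix $\sigma(\lambda)$ is continuous, and for some $\alpha>0$ it satisfies

$$c|\lambda|^{2\alpha}\le \operatorname{tr}\sigma\sigma^\top\le C|\lambda|^{2\alpha}. \tag{2}$$

For the lower bounds, the noise must reach the whole mechanism. Recall the symmetric product $\langle u:v\rangle=\nabla_uv+\nabla_vu$ of vector fields [9]. Call a subspace $U\subset\mathbb R^n$ *exciting* if the fields $b(q)e$, $e\in U$, and their iterated symmetric products span every tangent space. Let $P_U$ denote orthogonal projection on $U$.

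**Condition (N).** There are finitely many exciting subspaces such that, for each $\lambda$, one of them satisfies $\sigma\sigma^\top\ge c|\lambda|^{2\alpha}P_U$.

The two main examples are

$$\sigma=\operatorname{diag}\big(\kappa_i|\lambda_i|^\alpha\big), \tag{3}$$

$$\sigma=\operatorname{diag}\big(\kappa_i(|\lambda_i|+\epsilon|\lambda|)^\alpha\big), \tag{4}$$

with $\kappa_i,\epsilon>0$. Model (3) is that of [4]. It satisfies (N) if each single actuator is exciting, which is the generic case (Section 5). Model (4) adds arbitrarily weak cross-talk and always satisfies (N), with $U=\mathbb R^n$.

The task is to keep a smooth objective $\phi(q)$ at the value $z$ during $[T,T+R]$, where $T,R>0$. Put $\ell(q)=|\phi(q)-z|^2$, and let $Z=\{\ell=0\}$ be the *target set*. The *accumulated* and *peak* errors are

$$\mathcal E(\lambda)=\mathbf E\int_T^{T+R}\ell(q_t)\,dt,\qquad \mathcal P(\lambda)=\mathbf E\max_{T\le t\le T+R}\ell(q_t).$$

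Clearly $\mathcal E\le R\mathcal P$. Under the constraint $\mathbf E\phi(q_t)=z$, the quantity $\mathcal E$ is the execution error of [4]. Our lower bounds do not need this constraint. Our upper bound meets it asymptotically, as does the construction in [4].

## 3. The Free-Motion Solution

Consider first a unit mass that is brought to speed $\Omega$ over a distance of order one. This takes a force of order $\Omega^2$ for a time of order $1/\Omega$. The final velocity has variance of order $\Omega^{4\alpha-1}$, so its *relative* variance is of order $\Omega^{4\alpha-3}$. For $\alpha<3/4$, a faster launch is therefore more accurate in relative terms. If the mechanism can then coast inside $Z$, no further command is needed and no further noise enters.

Let $d$ denote the distance to a closed free motion within $\{r=1\}$. We call the motion *stable* if, for every $m$, there is a smooth function $I$ near it in $\{r=1\}$ such that

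$$c\,d^2\le I\le C\,d^2,\qquad |XI|\le C\,d^m, \tag{5}$$

with constants that may depend on $m$. We call it *unstable* if it has a Floquet multiplier of modulus greater than one.

A conserved quantity with a non-degenerate minimum on the motion gives (5). So do multipliers $e^{\pm2\pi i\omega_j}$ with $1,\omega_1,\dots,\omega_{n-1}$ real and rationally independent. In that case the Birkhoff normal form [10] gives coordinates $\zeta$ on a transversal in which the return map preserves $|\zeta|^2$ up to $O(|\zeta|^m)$. One obtains $I$ by interpolating smoothly between successive returns.

**Theorem 1.** *Assume (2) and $0<\alpha<3/4$. If $Z$ contains a stable closed free motion, then for every large $M$ there is a command with $|\lambda|\le M$ and*

$$\mathcal P(\lambda)\le C\big(M^{2\alpha-3/2}+M^{-1}\big). \tag{6}$$

*The impulse $\int_0^T|\lambda|\,dt$ of these commands tends to infinity with $M$.*

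The proof is in Appendix A. For such targets, (6) also improves the sub-Poisson rate $M^{2\alpha-1}$.

## 4. Limits of Precise Control Performance

We now turn to targets without a stable free motion.

**Theorem 2.** *Assume (2), (N) and $\alpha>1/2$. If $Z$ contains no free motion and $\mathcal E(0)>0$, then*

$$\inf_\lambda\mathcal E(\lambda)>0. \tag{7}$$

The infimum is over commands of every amplitude. It also covers the Young measures of [4]. Indeed, rapid switching approximates the law of their input $Y$, and the trajectory depends continuously on $Y$.

**Theorem 3.** *Assume (2), (N) and $\alpha>1/2$. Suppose $Z$ has measure zero and contains finitely many free motions (possibly none), all closed and unstable. Then for every $c_0>0$,*

$$\inf\Big\{\mathcal P(\lambda):\int_0^T|\lambda|\,dt\ge c_0\Big\}>0. \tag{8}$$

The impulse condition sets aside targets that are reached with a vanishing mean command, passively or by noise alone. Theorems 1 and 3 together give the following criterion.

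**Corollary.** *Assume (2), (N) and $1/2<\alpha<3/4$. Suppose $Z$ has measure zero and contains finitely many free motions, each closed and either stable or unstable. Then some sequence of commands, with impulse bounded away from zero, achieves $\mathcal P\to0$ if and only if one of these motions is stable.*

The range cannot be extended upwards.

**Theorem 4.** *Consider a ball with unit inertia tensor, orthonormal body-fixed torque axes, $F=0$ and $\sigma=|\lambda|^\alpha\mathrm{Id}$. The task is to point a body-fixed unit vector in a direction other than its initial one. Then $\inf_\lambda\mathcal E(\lambda)=0$ if and only if $\alpha<3/4$.*

Theorems 2 and 3 rest on the *heating inequality*

$$\int_0^{T+R}\frac{|\lambda(t)|^{2\alpha}}{m_t^2\log^2m_t}\,dt\le C. \tag{9}$$

Here $m_t$ is a typical speed at time $t$, defined in Appendix B, and $C$ does not depend on the command.

The intuition is as follows. By (9), at most times the command is at most about $m_t^{1/\alpha}$. Bending a trajectory of speed $m_t$ takes a force of order $m_t^2$, which is much larger when $\alpha>1/2$. A strong command thus makes the mechanism too fast for that command to steer. The mechanism then follows its free motions, and only these can keep it on target. Appendices B and C give the proofs, and Appendix D proves Theorem 4.

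## 5. Applications and Examples

**Generic mechanisms and tasks.** Fix the metric. Put $u_0=b_i$ and $u_{k+1}=\langle b_i:u_k\rangle$. For $k\ge1$, in coordinates, $u_k$ equals $2\partial^kb_i[b_i,\dots,b_i]$ plus terms in lower derivatives. Hence the jets of $b_i$ for which $u_0,\dots,u_{2n}$ fail to span have codimension greater than $n$. By Thom's transversality theorem, (3) satisfies (N) for a $C^\infty$-open and dense set of actuator frames.

Similarly, the vanishing of the first $2n$ derivatives of $\phi$ along a free motion imposes at least $2n$ independent conditions, whereas $\{r=1\}$ has dimension $2n-1$. So for an open dense set of objectives, no level set contains a free motion. Theorem 2 therefore proves the supra-Poisson assertion of [4], in its own noise model, for generic actuators and objectives and every target with $\mathcal E(0)>0$.

**The two-link arm.** Take the horizontal arm of [4], with shoulder and elbow angles $\theta_1,\theta_2$ and inertia matrix $N(\theta_2)$. Its entry $N_{11}$ is a constant plus a positive multiple of $\cos\theta_2$. Let $\phi$ be the squared distance from shoulder to hand. Free motion conserves the angular momentum $L$ about the shoulder, and

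$$r^2=\frac{L^2}{N_{11}}+\frac{\det N}{N_{11}}\,\dot\theta_2^2 .$$

The elbow thus moves in the effective potential $L^2/(2N_{11})$. This has a non-degenerate minimum at $0$, a non-degenerate maximum at $\pi$, and no other critical points. All three cases occur:

- Full extension is stable, with $I=r^2-L^2/N_{11}(0)$. It can be held precisely for every $\alpha<3/4$, under (3) or (4).
- An intermediate distance admits no free motion, so Theorem 2 applies under (4).
- The fully folded posture is unstable, so Theorem 3 applies under (4).

**A redundant arm.** Redundancy alone is not enough. Take three thin uniform rods in the plane, with lengths $l_1\ne l_2$ and $l_2\ne l_3$. Let their ends be $x_0=0,x_1,x_2,x_3\in\mathbb C$ and their directions $e^{i\varphi_j}$. We claim that no free motion keeps the hand $x_3$ at a point $z\ne0$.

Suppose one does. The Lagrange equation for $x_3$ makes $\ddot x_2$ parallel to the third rod, so $\dot\varphi_3$ is constant. This constant is non-zero, since otherwise $x_2$, and then $x_1$, would be at rest. Adding the equations for $x_2$ and $x_3$ shows that $\ddot x_1+C\ddot x_2$ is parallel to the second rod, for some $C>0$. Thus $\psi=\varphi_2-\varphi_3$ satisfies $\ddot\psi=-k\sin\psi$ with $k>0$. With $w=e^{i\psi}$ and $\zeta=e^{i\varphi_3}$, the constraint $|x_1|=l_1$ reads

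$$\big(z-\zeta(l_3+l_2w)\big)\big(\bar z-\zeta^{-1}(l_3+l_2/w)\big)=l_1^2 .$$

A non-constant $w$ is an elliptic function or a multiple of a squared hyperbolic tangent. It therefore has poles and a non-real period. At each pole $\zeta\bar z=l_3$, which is impossible because $|\zeta|$ is strictly monotone in $\operatorname{Im}t$. A constant $w$ forces $l_3+l_2w=0$, which is also excluded. So Theorem 2 applies under (4).

**Pointing a rigid body.** Let $O\in SO(3)$ be the attitude of a body with distinct principal moments $I_j$ and body-fixed torque axes. Let $\phi=Oa$ for a unit vector $a$. Euler's equations for the body angular momentum are

$$\dot\Pi=G(\Pi,\Pi)=(k_1\Pi_2\Pi_3,\;k_2\Pi_3\Pi_1,\;k_3\Pi_1\Pi_2),$$

with $G$ symmetric and bilinear and all $k_j\neq0$. For a torque axis $e$, the determinant of $e$, $G(e,e)$, $G(e,G(e,e))$ is a non-zero multiple of the Vandermonde determinant of the numbers $e_j^2/k_j$. So (3) satisfies (N) whenever these numbers are distinct for each torque axis.

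A free motion in $Z$ is a steady rotation about $a$, so it exists only if $a$ is a principal axis. Rotation about the middle axis is unstable [10]. For the other two axes, (5) holds with

$$I=|L\times z|^2+\big||L|^2-I_ar^2\big|,$$

where $L$ is the spatial angular momentum and $I_a$ is the moment about $a$. Hence for $1/2<\alpha<3/4$, in the sense of the Corollary, exactly the axes of largest and smallest inertia can be pointed precisely.

## 6. Conclusions

For frictionless, fully actuated mechanisms with non-degenerate noise, supra-Poisson noise forbids precise control of a generic task. A stable free motion in the target set removes this barrier for all $\alpha<3/4$, at the price of rapid internal motion.

Several cases are not decided here. The lower bounds do not treat $\alpha=1/2$, friction, or the accumulated error near unstable motions. For planar arms they use cross-talk, because an elbow torque alone conserves angular momentum and is not exciting. Finally, Theorem 4 shows that $3/4$ is the best general exponent, but particular mechanisms may do better.

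## Appendices

Write $T_1=T+R$ and

$$D=|\lambda|^{2\alpha},\qquad \Lambda[u,v]=\int_u^v|\lambda|\,dt,\qquad V[u,v]=\int_u^vD\,dt .$$

Constants $c,C>0$ may change from line to line and do not depend on the command. For $\alpha>1/2$, Hölder's inequality gives

$$\Lambda[u,v]\le V[u,v]^{1/(2\alpha)}(v-u)^{1-1/(2\alpha)}. \tag{10}$$

Let $\Psi(x,y,\varepsilon)$ be the solution of (1) from $x$, with $Y$ replaced by a continuous path $y$ starting at zero, and $F$ replaced by $\varepsilon F$. In the variables $(q,p-y)$ this is a divergence-free ordinary differential equation. Since $X$ preserves speed, $p-y$ grows at most exponentially. Thus $\Psi$ is globally defined, preserves volume in $x$, and is smooth in $(x,y,\varepsilon)$, with the supremum norm on $y$.

*Rescaling by $\theta$ at time $u$* means passing to $s\mapsto(q,\theta p)(u+\theta s)$. This is the solution with $y(s)=\theta(Y_{u+\theta s}-Y_u)$ and $\varepsilon=\theta^2$.

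### Appendix A: Derivation of the error estimate (6)

*Proof of Theorem 1.* Choose a smooth path in $Q$, on $[0,1]$, which starts from rest at $q_0$ and whose final state lies on the stable motion. By full actuation it is produced, without noise and with $F=0$, by a smooth command $\mu\not\equiv0$. Set $\lambda(t)=\Omega^2\mu(\Omega t)$ for $t\le1/\Omega$, and $\lambda=0$ afterwards, where $\Omega^2\max|\mu|=M$. The impulse is proportional to $\Omega$.

After rescaling by $1/\Omega$, the input is $\int\mu$ plus a Gaussian martingale. The supremum $\nu$ of this martingale has Gaussian tails on the scale $\Omega^{2\alpha-3/2}$. Put $\beta=\frac12\min(1,\frac32-2\alpha)$. The probability that $\nu>\Omega^{-\beta}$ decays faster than any power of $\Omega$, and $\ell$ is bounded, so we may discard this event. At time $1/\Omega$ the normalised state $\hat x=(q,p/r)$ then has $d(\hat x)\le C(\nu+\Omega^{-2})$.

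Afterwards $|\dot r|\le C$, so $\Omega/2\le r\le2\Omega$ up to time $T_1$. Also $d\hat x/dt=rX(\hat x)+O(1/\Omega)$. Take $I$ from (5) with $(m-1)\beta\ge2$. Since $|\nabla I|\le Cd$,

$$\frac{d}{dt}\sqrt I\le C\big(\Omega\, d^{m-1}+\Omega^{-1}\big).$$

The right side is $O(1/\Omega)$ as long as $d=O(\Omega^{-\beta})$. By continuity, $d\le C(\nu+1/\Omega)$ up to time $T_1$. Finally $\ell\le Cd^2$, so $\mathcal P\le C(\Omega^{4\alpha-3}+\Omega^{-2})$, which is (6). ∎

### Appendix B: Derivation of the heating inequality (9)

In Appendices B and C we assume (2), (N) and $\alpha>1/2$, and fix $c_0\in(0,1]$. We replace the initial state by a smooth density $\rho_0$ with compact support close to $(q_0,0)$. No constant will depend on $\rho_0$. For a fixed command, both errors are continuous under weak convergence of the initial law, so the lower bounds pass to the original problem.

**Lemma 1.** *Write $\Lambda=\Lambda[u,v]$ and $V=V[u,v]$.*

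*(a) Given the past at time $u$, the variable $\sup_{u\le w\le v}(|r_w-r_u|+|Y_w-Y_u|)$ has Gaussian tails on the scale $1+\Lambda+\sqrt V$, with uniform constants.*

*(b) There are $c_1\in(0,\frac14]$ and $V_0$ such that $\Lambda\le1$ and $V\ge V_0$ imply $\mathbf P(r_v\ge c_1\sqrt V)\ge c_1$.*

*(c) Given $v_0>0$ and $K\ge1$, there is $c>0$ such that $\Lambda\le1$ and $v_0\le V\le K^2$ imply $\mathbf P(r_v\ge K)\ge c$.*

*Proof.* (a) Apply Itô's formula to $(k^2+r^2)^{1/2}$, with $k=1+\sqrt V$. The field $X$ contributes nothing. The $p$-gradient is bounded and the $p$-Hessian is $O(1/k)$. So the total drift is $O(1+\Lambda+\sqrt V)$, and the martingale part has quadratic variation at most $CV$. The same bounds hold for $Y$.

(b) Condition on the past at $u$. Itô's formula for $r^2$ and part (a) give, for large $V$,

$$\mathbf Er_v^2\ge r_u^2+cV-C(1+r_u+\sqrt V)\ge c'(r_u^2+V),\qquad \mathbf Er_v^4\le C(r_u^2+V)^2 .$$

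The Paley–Zygmund inequality proves the claim.

(c) By (a), there is $B$ such that a speed at least $B$ at a given time in $[u,v]$ leads to $r_v\ge K$ with conditional probability at least $1/2$.

Let $A$ be a large constant. Choose a subinterval $[u_0,u_1]$ of length at most $A^{-3}$ with $V[u_0,u_1]\ge cv_0A^{-3}$. Choose a unit vector $e$ such that the centred part $\xi$ of $e\cdot(Y_{u_1}-Y_{u_0})$ has variance at least $cV[u_0,u_1]$. Gaussian regression on this subinterval gives $Y_w-Y_{u_0}=Y'_w+\xi h_w$. Here $Y'$ is independent of $\xi$, $|h|\le C$ and $e\cdot h_{u_1}=1$.

With probability bounded below, and independently of the past, $\sup|Y'|\le CK$ and $A\le\xi\le A+1$. Suppose this happens and $r_{u_0}<B$. Then $|p|\le CA$ on the subinterval, so $G+F$ changes $p$ by only $O(1/A)$. For large $A$ this gives $r_{u_1}\ge B$. Hence $\mathbf P(r_{u_0}\ge B)+\mathbf P(r_{u_1}\ge B)\ge c$. ∎

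The next lemma says that a command cannot deliver an impulse without smoothing the state. The idea of deriving absolute continuity from controllability and analyticity appears in [12]. We need a polynomial bound that is uniform over irregular commands.

**Lemma 2.** *There are $\Omega_0$ and $C$ with the following property. If $\Omega\ge\Omega_0$, $\Lambda[s,t]=c_0$ and $V[s,t]\le\Omega^2$, then every Borel set $S\subset\{r\le\Omega\}$ satisfies*

$$\mathbf P(x_t\in S)\le\Omega^C\operatorname{vol}(S)+\Omega^{-1}.$$

*Proof. Step 1: a finite family of inputs.* Let $U$ be one of the subspaces in (N). The double bracket of $X$ with the vertical lifts of $u$ and $v$ is, up to sign, the vertical lift of $\langle u:v\rangle$ [9]. The bracket of $X$ with the lift of $u$ projects to $\pm u$. So the system with $F=0$ and inputs in $U$ satisfies the strong accessibility rank condition. For analytic systems with this property, generic smooth inputs give trajectories with controllable linearisation [11].

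For each $q$ we can therefore choose smooth $U$-valued paths $y^0,\dots,y^{2n}$ on $[0,1]$ as follows. The Jacobian $\Delta(g)$ of the endpoint of $\Psi((q,0),\sum_ig_iy^i,0)$, taken in $g_1,\dots,g_{2n}$, is non-zero at $g=(1,0,\dots,0)$. As $\Delta$ is analytic, some directional derivative $\partial_e^k\Delta(0)$, $k\ge0$, is non-zero.

By continuity and compactness, finitely many such choices and one $\gamma>0$ have the following property. For each $x$ with $r\le\gamma$, one choice makes the endpoint map

$$g\mapsto\Psi\Big(x,\;y'+\sum_ig_i\tilde y^i,\;\varepsilon\Big)(1),\qquad |g|\le\gamma, \tag{11}$$

uniformly bounded in $C^2$, with Jacobian satisfying $|\partial_e^k\Delta|\ge\gamma$. This holds whenever $|\varepsilon|$, $\|y'\|$ and all $\|\tilde y^i-y^i\|$ are at most $\gamma$.

A function of one variable whose $k$-th derivative ($k\ge1$) has modulus at least $\gamma$ on an interval has modulus at most $\delta$ on a set of length at most $C_k(\delta/\gamma)^{1/k}$ [13]. Applying this on lines parallel to $e$ gives

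$$\operatorname{vol}\{|g|\le\gamma:|\Delta|\le\delta\}\le C\delta^c . \tag{12}$$

For $k=0$ this is immediate.

Now fix $g_0$. Two distinct points of $\{|\Delta|>\delta\}$ with the same image are at least $c\delta$ apart, by the $C^2$ bound. So each image has at most $C\delta^{-2n}$ such preimages. By the area formula, (11) sends Lebesgue measure on $\{|\Delta|>\delta\}$ to a measure with density at most $C\delta^{-2n-1}$.

*Step 2: an interval with evenly spread noise.* The times in $[s,t]$ at which $|\lambda|\ge c_0/(2T_1)$ carry impulse at least $c_0/2$. By Hölder's inequality they have measure at least $\Omega^{-C}$. By (N), there are a subspace $U$ and a set $A\subset[s,t]$, with $|A|\ge\Omega^{-C}$, on which $\sigma\sigma^\top\ge cP_U$.

Divide $[s,t]$ into $\lceil T_1\Omega^3\rceil$ equal intervals, and take the one in which $A$ has greatest density. Split it into $N$ equal parts, where $N$ is a large constant. If some part has less than half the density of the whole, another has at least $1+1/(2N)$ times that density. Pass to the latter part and repeat. As densities cannot exceed one, this stops after $O(\log\Omega)$ steps.

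We obtain an interval $[u,u+\theta]$, with $\Omega^{-C}\le\theta\le\Omega^{-3}$, each of whose $N$ parts meets $A$ in measure at least $\Omega^{-C}$.

*Step 3: smoothing.* Rescale by $\theta$ at time $u$, and condition on the past. If $r_u\le\Omega^2$, the rescaled speed is at most $\gamma$, and we take the paths $y^i$ of Step 1. Let $\tilde y^i$ agree with $y^i$ at the multiples of $1/N$. In between, let it move with constant velocity on the rescaled set $A$, and rest elsewhere. Then $\|\tilde y^i-y^i\|\le C/N\le\gamma$.

Since $\sigma\sigma^\top\ge cP_U$ on $A$, each $\tilde y^i$ has Cameron–Martin norm at most $\Omega^C$ for the rescaled Gaussian input $y$. On an enlarged probability space we may thus write $y=y'+\sum_ig_i\tilde y^i$. Here the $g_i$ are independent centred Gaussians, independent of $y'$, whose variance is a fixed large power of $1/\Omega$.

Let $\mathcal G$ be the event that $r_u\le\Omega^2$, $\|y'\|\le\gamma$, $|g|\le\gamma$ and $|\Delta|>\delta$. By Lemma 1(a), the events $\{r_t\le\Omega,\ r_u>\Omega^2\}$ and $\{\|y\|>1/\Omega\}$ have probability $O(\Omega^{-2})$. So does $\{|g|>1/\Omega\}$. The density of $g$ is at most $\Omega^C$. Taking $\delta$ to be a sufficiently large power of $1/\Omega$ in (12), we get

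$$\mathbf P(\{r_t\le\Omega\}\setminus\mathcal G)\le C\Omega^{-2}\le\Omega^{-1}.$$

By Step 1, the law of $x_{u+\theta}$ restricted to $\mathcal G$ has density at most $\Omega^C$. The later flow is independent and preserves volume, so the same bound holds at time $t$. ∎

Let $s(t)$ be the largest $s$ with $\Lambda[s,t]=c_0$, or $0$ if there is none. This is non-decreasing in $t$. Taking $\Omega_0$ large, define

$$V_t=V[s(t),t],\qquad m_t=\max\{\Omega_0,\ \sqrt{V_t},\ \text{the smallest median of }r_t\}.$$

**Lemma 3.** *Inequality (9) holds.*

*Proof.* At times with $\Lambda[0,t]<c_0$ we have $m_t^2\ge\max(\Omega_0^2,V[0,t])$. These times contribute a bounded amount, because $\int^\infty dv/(v\log^2v)<\infty$.

For the remaining times we use an entropy with bounded derivative, as in parabolic equations with measure data [14]. The density of $x_t$ is $\rho_t(x)=\mathbf E\rho_0(\Phi_t^{-1}x)$, where $\Phi_t$ is the flow of (1). By the variational equations, each derivative of the inverse flow is at most $C\exp(C\sup r)$. Lemma 1(a) also applies to the time-reversed equation. Hence $\rho_t$ is smooth in $x$ and, with its derivatives, decays rapidly in $p$. This justifies integration by parts in the Fokker–Planck equation.

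Let $f(0)=f'(0)=0$, with $f''$ continuous, compactly supported in $(0,\infty)$, and lying between $0$ and $1/[\rho(1+\log^2\rho)]$. Then $0\le f(\rho)\le\pi\rho$. The drift is divergence-free, so

$$\frac d{dt}\int f(\rho_t)\,dx=-\frac12\int f''(\rho_t)\,|\sigma^\top\nabla_p\rho_t|^2dx .$$

By monotone convergence,

$$\int_0^{T_1}\!\!\int\frac{|\sigma^\top\nabla_p\rho_t|^2}{\rho_t(1+\log^2\rho_t)}\,dx\,dt\le2\pi. \tag{13}$$

Fix $t$ with $\Lambda[0,t]\ge c_0$, and write $m=m_t$ and $\rho=\rho_t$. By (N), there is a unit vector $e$ in $p$-space with $|\sigma^\top\nabla_p\rho|^2\ge cD|\partial_e\rho|^2$. For a large constant $a$, put

$$\psi=\big(\min(\sqrt\rho,m^a)-m^{-a}\big)_+ .$$

The region $\{r\le m\}$ has probability at least $1/2$. Its part where $\rho>m^{2a}$ has volume at most $m^{-2a}$, and so has probability at most $2/m$ by Lemma 2. Its part where $\rho<4m^{-2a}$ has probability at most $Cm^{n-2a}$. On the rest, $\psi^2\ge\rho/4$. Hence $\int_{r\le m}\psi^2\ge1/16$, while $\int\psi^2\le1$.

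On each line parallel to $e$ we have $\sup\psi^2\le2\int|\psi\,\partial_e\psi|$, and the line meets $\{r\le m\}$ in length at most $Cm$. Therefore $1/16\le Cm\|\partial_e\psi\|_2$. Where $\partial_e\psi\ne0$ we have $|\log\rho|\le2a\log m$. The inner integral in (13) is thus at least $cD/(m^2\log^2m)$. ∎

### Appendix C: Derivation of the lower bounds (7) and (8)

Fix $T'\in[T,T_1)$ and put $h=(T_1-T')/2$. Apply the Hardy–Littlewood maximal inequality to the integrands in (9) and in $\mathcal E$. This gives a time $t\in[T',T'+h]$ such that, for all $\tau\le h$,

$$\int_t^{t+\tau}\frac{D(u)\,du}{m_u^2\log^2m_u}\le C\tau,\qquad \mathbf E\int_t^{t+\tau}\ell(q_u)\,du\le C\mathcal E\tau. \tag{14}$$

Since $\alpha>1/2$, we can fix $\eta\in(0,1/4)$ with $(2+\eta)/(2\alpha)\le2-2\eta$. Let $k_t$ be an upper quartile of $r_t$, so that $\mathbf P(r_t\le k_t)\ge3/4$ and $\mathbf P(r_t\ge k_t)\ge1/4$. For a large constant $K_0\ge\max(\Omega_0,\sqrt{V_0})$, set

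$$K=\max\{K_0,\sqrt{V_t},k_t\},\qquad \tau=K^{\eta-1}.$$

By Lemma 1(b) and the definition of $k_t$,

$$\mathbf P(r_t\ge c_1K)\ge c_1\quad\text{if }K>K_0. \tag{15}$$

**Lemma 4.** *For large $K_0$, given the past at $t$, the event*

$$\sup_{t\le u\le t+\tau}\big(|r_u-r_t|+|Y_u-Y_t|\big)\le K^{1-\eta/2} \tag{16}$$

*has probability at least $1-CK^{-\eta}$.*

*Proof.* Suppose $t\le u\le t+\tau$ and $V[t,u]\le K^{1+2\eta}$. Then $\sqrt{V[t,u]}\le K^{1-\eta}$, and (10) gives $\Lambda[t,u]\le K^{1-\eta}$. By Lemma 1(a), the smallest median of $r_w$ is at most $2K$ for $w\in[t,u]$. Also $V_w\le V_t+V[t,w]\le2K^2$. Thus $m_w\le2K$, and (14) gives

$$V[t,u]\le CK^{1+\eta}\log^2K<K^{1+2\eta}.$$

By continuity, the supposition holds up to $u=t+\tau$. Lemma 1(a) now gives (16). ∎

*Proof of Theorem 2.* Take $c_0=1$. Choose $T'$ so that the uncontrolled motion has $\int_T^{T'}\ell\,dt>0$. By (10) and the continuity of $\Psi$, there is $v_0>0$ such that $V[0,T']\le v_0$ implies $\mathcal E\ge c$. So assume $V[0,T']>v_0$.

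Either $s(t)=0$ or $\Lambda[s(t),t]=c_0$. After decreasing $v_0$, both cases give $V_t\ge v_0$. Using Lemma 1(c) if $K=K_0$, and (15) otherwise, we get $\mathbf P(r_t\ge c_1K)\ge c$, where $c$ may depend on $K_0$.

No free motion lies in $Z$. By compactness there are $L,\beta>0$ such that $\int_0^L\ell\,ds\ge2\beta$ along every free motion. The bound $\beta$ persists for solutions started at unit speed with $\|y\|$ and $\varepsilon$ small.

Suppose $r_t\ge c_1K$ and (16) holds. Then $r_u\ge c_1K/2$ on $[t,t+\tau]$. Rescaling by $1/r_u$ at time $u$ gives an input of size $O(K^{-\eta/2})$. For large $K_0$, the average of $\ell$ is therefore at least $\beta/L$ on each interval $[u,u+L/r_u]\subset[t,t+\tau]$. Such intervals have length at most $\tau/2$, so consecutive ones cover at least half of $[t,t+\tau]$.

Hence $\mathbf E\int_t^{t+\tau}\ell\,du\ge c\tau$, and (14) gives $\mathcal E\ge c$. ∎

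For Theorem 3 we need a version of the classical escape estimate [15] that tolerates time-dependent perturbations.

**Lemma 5.** *Under the hypotheses of Theorem 3, there is $\delta>0$ such that the following holds for all large $K_0$. Fix an input with $|Y_u-Y_t|\le K^{1-\eta/2}$ on $[t,t+\tau]$, and let $\Omega\ge c_1K$. Let $S_\Omega$ be the set of states at time $t$, with $\Omega\le r<2\Omega$, whose trajectories satisfy $\ell\le\delta$ on $[t,t+\tau]$. Then*

$$\operatorname{vol}(S_\Omega)\le C\,\Omega^n\,2^{-\log^2\Omega}.$$

*Proof.* Let $\Gamma$ be the union of the orbits of $X$ in $Z$ with speed in $[1/2,3]$. It is a finite union of compact annuli. Over $\Gamma$, split the tangent bundle as $E^u\oplus E^{cs}$, where $E^u\ne0$ belongs to the multipliers of modulus greater than one. The tangent spaces of $\Gamma$ lie in $E^{cs}$.

For large $L$, the time-$L$ map $\Phi$ of $X$ sends the cone $\{|v^{cs}|\le|v^u|\}$ strictly into itself and expands its vectors at least fourfold. Extend the cones continuously to a neighbourhood of $\Gamma$. Measure displacements between nearby points with the exponential map of a fixed metric.

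For small $d_0$, and then a small neighbourhood $\mathcal U$ of $\Gamma$, two facts hold for pairs of points in $\mathcal U$.

1. Any map sufficiently $C^1$-close to $\Phi$ sends a displacement in the cone, of length at most $d_0$, into the cone. It multiplies the length by a factor between $2$ and a constant $C_1$.
2. No displacement in the cone has length between $d_0/C_1$ and $d_0$. This is because the cone meets the tangent space of $\Gamma$ only at zero.

Consider two orbits of one sequence of such maps, both staying in $\mathcal U$ for $N$ steps. If their initial displacement is in the cone and has length at most $d_0$, the two facts force its length to be at most $2^{-N}d_0$. We may cover $\mathcal U$ by finitely many small charts, each with a constant direction strictly inside the cones. By Fubini's theorem, the points staying in $\mathcal U$ for $N$ steps have volume at most $C2^{-N}$.

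By compactness there are $\delta$ and $N_1$ with the following property. If a slightly perturbed trajectory with speed in $[1/2,3]$ has $\ell\le\delta$ for $N_1$ steps before and after a given time, then it is in $\mathcal U$ at that time. If $\Gamma$ is empty, there is no such trajectory.

Now rescale by $1/\Omega$. The input has size $O(\Omega^{-\eta/2})$, so the successive time-$L$ maps are within $O(\Omega^{-\eta/2})$ of $\Phi$ in $C^1$ on bounded sets. Take $N=\lceil\log^2\Omega\rceil$. For large $K_0$, the first $N+2N_1$ steps fit into $[t,t+\tau]$, and the rescaled speed stays in $[1/2,3]$ during them. After $N_1$ steps, the image of $S_\Omega$ stays in $\mathcal U$ for $N$ steps. The maps preserve volume, and undoing the rescaling multiplies volume by $\Omega^n$. ∎

*Proof of Theorem 3.* We may assume $c_0\le1$. Take $T'=T$. Then $\Lambda[s(t),t]=c_0$, so Lemma 2 applies at time $t$ with any scale at least $K$.

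Suppose $K>K_0$. The future increments of $Y$ are independent of $x_t$. Condition on them, and apply Lemma 2, with scale $2\Omega/c_1$, to each set $S_\Omega$ with $\Omega=2^jc_1K$, $j\ge0$. Together with Lemmas 4 and 5, this gives

$$\mathbf P\big(r_t\ge c_1K,\ \ell\le\delta\text{ on }[t,t+\tau]\big)\le CK^{-\eta}+C\sum_\Omega\big(\Omega^C2^{-\log^2\Omega}+\Omega^{-1}\big).$$

Fix $K_0$ so large that the right side is at most $c_1/2$. By (15), $\mathcal P\ge c_1\delta/2$.

Suppose instead that $K=K_0$. Then $\mathbf P(r_t\le K_0)\ge3/4$. Since $Z$ has measure zero, Lemma 2 gives a constant $\delta'>0$ with $\mathbf P(r_t\le K_0,\ \ell(q_t)\le\delta')\le1/2$. Hence $\mathcal P\ge\delta'/4$. ∎

### Appendix D: Derivation of the threshold 3/4

*Proof of Theorem 4.* The body angular velocity is $Y_t$. The attitude satisfies $\dot Ov=O(Y\times v)$ for every $v$, with $O_0=\mathrm{Id}$. The objective is $Oa$, and $z\ne a$. The spatial angular momentum $L=OY$ satisfies $dL=O\,dY$. Hence

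$$|L_t-H_t|\le\Lambda[0,t], \tag{17}$$

where $H_t=\int_0^t\sqrt D\,O\,dW$ is Gaussian, with independent increments and covariance $V[0,t]\,\mathrm{Id}$.

Rotation about $a$ is stable, with $I=|L\times z|^2+|Y\times a|^2$. So Theorem 1 covers $\alpha<3/4$. From now on let $\alpha\ge3/4$. On an interval of length at most $2\theta\le2T_1$, inequality (10) gives

$$\theta\Lambda\le C(\theta^2V)^{1/(2\alpha)}. \tag{18}$$

We use the following elementary fact twice.

(∗) *Let a unit vector obey $y'=\omega\times y$ on an interval $J$. Suppose a constant vector $\omega_0$ satisfies $|\omega-\omega_0|\le|\omega_0|/16$, $|\omega_0\times z|\ge|\omega_0|/2$ and $|\omega_0||J|\le1/16$. Then the average of $|y-z|^2$ over $J$ is at least $c|\omega_0|^2|J|^2$.*

Indeed, either $|y-z|\ge1/16$ throughout $J$, or $|y-z|\le3/16$ throughout. In the second case, $y'$ stays within $|\omega_0|/4$ of $\omega_0\times z$.

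Let $\gamma>0$ be a small constant.

*Case 1: $\Lambda[0,t]<\gamma(1+\sqrt{V[0,t]})$ for all $t\le T+R/2$.*

If $V[0,T+R/4]$ is below a small constant $v_0$, then with probability at least $1/2$ the ball barely moves until time $T+R/4$. This gives $\mathcal E\ge c$.

Otherwise, apply the maximal inequality to $\mathbf E\ell$ and to $D/(1+V[0,\cdot])^{3/2}$, whose integral is at most $2$. We obtain $t\in[T+R/4,T+3R/8]$ at which their forward averages are at most $C\mathcal E$ and $C$ respectively. Put $V=V[0,t]\ge v_0$, $\Omega=\sqrt{1+V}$ and $\tau=\delta/\Omega$, with $\delta$ small. Integrating the second function gives $V[t,t+\tau]\le C\delta\Omega^2$.

By (17), with probability bounded below,

$$\sqrt V\le|H_t|\le2\sqrt V,\qquad |H_t\times z|\ge\tfrac12|H_t|,\qquad \sup_{t\le u\le t+\tau}|L_u-H_t|\le C(\sqrt\delta+\gamma)\Omega .$$

Take $\delta$ and $\gamma$ small in terms of $v_0$. Then (∗) applies to $y=Oa$, with $\omega=L$ and $\omega_0=H_t$. It gives $\mathcal E\ge c$.

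*Case 2: there is a first time $t_*\le T+R/2$ with $\Lambda[0,t_*]=\gamma\Omega$, where $\Omega=1+\sqrt{V[0,t_*]}$.*

We first find two separated doses of noise. Let $t_0$ divide $V[0,t_*]$ in half. By (10), the times in $[0,t_*]$ within $\delta'/\Omega$ of $t_0$ carry impulse at most $(2\delta')^{1/3}\Omega$. Fix $\delta'$ so that this is below $\gamma\Omega/2$.

Divide the rest of $[0,t_*]$ into intervals lying between distances $\theta_j$ and $2\theta_j$ from $t_0$, where $\theta_j=2^j\delta'/\Omega$. Suppose each had $V\le\epsilon^2/\theta_j^2$. By (18), their total impulse would be at most $C\epsilon^{1/\alpha}\Omega/\delta'$, which is below $\gamma\Omega/2$ for a small constant $\epsilon$. This is a contradiction. Therefore the continuous function

$$B(t)=\max_{0\le u\le v\le t}(v-u)^2\min(V[0,u],V[v,t])$$

equals $\epsilon^2$ at some time $t\le t_*$. Let $(u,v)$ be a maximiser there, and put $\theta=v-u$ and $w=\epsilon^2/\theta^2$.

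We claim that there are times $t_1<t_2<t_3<t_4\le t_*$ with

$$V[t_1,t_2]=V[t_3,t_4]=w/2,\quad V[t_2,t_3]\le32w,\quad t_3-t_2\ge\theta/3,\quad t_4-t_1\le2\theta .$$

Extend $[u,v]$ on each side by an interval with $V=w/2$. By maximality, the extended interval has length at most $\sqrt2\,\theta$. If $V[u,v]\le32w$, take $[t_2,t_3]=[u,v]$. Otherwise, cut from each end of $[u,v]$ a piece with $V=16w$. By maximality the middle has length at most $\theta/4$, so the longer end piece serves as $[t_2,t_3]$. In both cases $t_1$ and $t_4$ can be chosen in the extended interval, which proves the claim.

With probability bounded below, there is a unit vector $\nu$, determined at time $t_1$, such that $|\nu\times z|\ge1/2$ and $|L_{t_1}\times\nu|\le C\sqrt\gamma$. This follows from (17): take $\nu=L_{t_1}/|L_{t_1}|$ if $V[0,t_1]\ge\gamma$, and $\nu\perp z$ otherwise. Condition on such a past, and put $e=O_{t_1}^{-1}\nu$.

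Let $k$ vanish outside $[t_1,t_4]$, equal $1$ on $[t_2,t_3]$, and be affine in $V[0,\cdot]$ on the two remaining intervals. The path $\sqrt w\,k\,e$ has Cameron–Martin norm $2$. Hence $Y=Y'+\xi\sqrt w\,k\,e$, where $\xi\sim N(0,1/4)$ is independent of $Y'$. By (18), with probability at least $1/2$,

$$\theta\sup_{[t_1,t_4]}|Y'-Y_{t_1}|\le C(\epsilon+\epsilon^{1/\alpha}).$$

Fix such a $Y'$. Since $\frac d{ds}O_se=O_s(Y_s\times e)$, we have $|O_se-\nu|\le C(\sqrt\gamma+\epsilon+\epsilon^{1/\alpha})\le1/16$ for $s\in[t_1,t_4]$ and $|\xi|\le1$. For every $t\ge t_4$, variation of constants gives

$$\partial_\xi(O_ta)=\omega\times O_ta,\qquad \omega=\sqrt w\int k(s)\,O_se\,ds .$$

Apply (∗) in the variable $\xi\in[-1,1]$, with $\omega_0=\nu\sqrt w\int k\,ds$, whose length lies between $\epsilon/3$ and $2\epsilon$. The density of $\xi$ is bounded below on $[-1,1]$. Thus $\mathbf E\ell(q_t)\ge c\epsilon^2$ for all $t\ge T+R/2$, and again $\mathcal E\ge c$. ∎
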